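# Semigroup Kernels of the First Baire Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A semigroup kernel compares two finite measures through a function of their sum. Cuturi and Vert stated that every bounded positive definite (p.d.) function of this kind is a mixture of the exponentials $e^{-\mu[f]}$ with $f$ continuous. This fails for natural discontinuous kernels, even if $f$ is only required to be measurable. We replace $f$ by a sequence of continuous functions whose integrals converge in probability, and determine exactly which p.d. functions are then represented: those which are continuous along segments, are of the first Baire class and have a separable feature space. The result extends to unbounded functions on convex sets of measures. Lower semicontinuity implies all three conditions, so that the entropy kernel is covered. Upper semicontinuity does not suffice, and neither does membership in the second Baire class.

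## 1 Introduction

Consider objects, such as images or texts, which are described by lists of components taken in a space $\mathcal X$. Each list defines an element $\mu$ of the cone $M_+^b(\mathcal X)$ of finite Radon measures, and merging lists amounts to adding measures. Cuturi and Vert [1] proposed to compare such objects with p.d. kernels of the form $\varphi(\mu+\mu')$. Writing $\mu[f]=\int f\,d\mu$, their Theorem 1 asserts that a bounded function with $\varphi(0)=1$ is p.d. if and only if

$$\varphi(\mu)=\int e^{-\mu[f]}\,d\nu(f)\tag{1}$$

for a Radon measure $\nu$ on the non-negative continuous functions, with the topology of pointwise convergence. As we shall see, the "only if" part does not hold.

What does hold is a representation over all bounded semicharacters of the semigroup [3, Theorem 4.2.8]. The later article [2] works from this abstract form, and identifies the continuous semicharacters as exponentials of integrals of continuous functions. Unbounded p.d. functions are represented as Laplace transforms in [4] for finite dimensions, and in [5, 6] for infinite dimensions. For a discontinuous $\varphi$, these theories integrate over an algebraic dual, whose elements need not have any relation to functions on $\mathcal X$. Yet discontinuous kernels are central to the subject: the entropy kernel, which motivates [1], is nowhere continuous for the weak topology.

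We show here that continuous functions on $\mathcal X$ still describe such kernels, provided that a limit is taken in the exponent of (1), and we characterize the kernels so obtained. The closest results we know concern affine functions. On a compact convex set, an affine function of the first Baire class commutes with barycenters (Choquet) and is a pointwise limit of continuous affine functions (Mokobodzki), see [7, Corollary 4.22 and Theorem 4.24]. Versions for maps into locally convex spaces are given in [8, 9]. The exponent of a p.d. function is also an affine map, but it takes its values in the space $L^0$ of random variables, which is not locally convex, and Choquet's formula fails for it. Our main step is to prove that this failure is recorded by a singular measure, which disappears in the limit.

We begin with a kernel for which the limit is unavoidable (Section 2). The representation theorems are stated in Section 3, and the representing measure is built in Section 4. We then treat lower semicontinuous kernels (Section 5) and show that none of our three conditions can be removed (Section 6).

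## 2 The density kernel

Let $\mathcal X=[0,1]$, with Lebesgue measure $\lambda$, and write $p_\mu$ for the density of the absolutely continuous part of $\mu$. Let $f_n^u(x)=n\max(1-n|x-u|,0)$ be the triangular window centered at $u$.

**Proposition 1.** *The function $\varphi(\mu)=\int_0^1e^{-p_\mu(u)}du$ is bounded and p.d., and*

$$\varphi(\mu)=\int_0^1\exp\Big(-\lim_n\mu[f_n^u]\Big)\,du .$$

*There is no jointly measurable random function $f\ge0$ on $\mathcal X$ such that $\varphi(\mu)=\mathbb E\,e^{-\mu[f]}$ for all $\mu$. In particular $\varphi$ is not of the form (1).*

The exponent $\mu\mapsto p_\mu$ vanishes at every Dirac measure $\delta_x$, but equals $1$ at their barycenter $\lambda$. It is thus an affine limit of continuous affine maps into $L^0$ which violates Choquet's formula. This cannot happen in a locally convex space [9, Theorem 2.1].

*Proof of Proposition 1.* Since $p_{\mu+\mu'}=p_\mu+p_{\mu'}$, the number $\varphi(\mu+\mu')$ is the inner product of $e^{-p_\mu}$ and $e^{-p_{\mu'}}$ in $L^2(\lambda)$. Lebesgue's differentiation theorem gives $\mu[f_n^u]\to p_\mu(u)$ for almost every $u$.

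If $f$ existed, $\varphi(\delta_x)=1$ would force $f(x)=0$ almost surely (a.s.) for each $x$. By Fubini's theorem $\lambda[f]=0$ a.s., which contradicts $\varphi(\lambda)=e^{-1}$. This covers (1), because the map $(x,f)\mapsto f(x)$, continuous in $x$ and measurable in $f$, is jointly measurable. $\square$

## 3 Integral representations over sequences of continuous functions

From now on $\mathcal X$ is a Polish space. We write $C_b(\mathcal X)$ for the bounded continuous functions with the uniform norm, $C_b^+(\mathcal X)$ for the non-negative ones, and $|\mu|=\mu(\mathcal X)$. Measures carry the weak topology defined by $C_b(\mathcal X)$, for which $M_+^b(\mathcal X)$ is Polish.

A real function $\varphi$ on a convex set $S\subset M_+^b(\mathcal X)$ is called *p.d.* if $k(\mu,\mu')=\varphi(\frac{\mu+\mu'}2)$ is a p.d. kernel. On the whole cone this is the usual semigroup notion. The *feature space* of $\varphi$ is the reproducing kernel Hilbert space of $k$.

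A real function is of the *first Baire class* if it is the pointwise limit of a sequence of continuous functions. We use three classical facts [10, 24.10, 24.14, 24.15]. On a separable metrizable space, this property means that preimages of open sets are $F_\sigma$. On a Polish space, countably many such functions have a dense set of common continuity points. Finally, a function on a Polish space is of the first class if its restriction to each nonempty closed set has a continuity point.

Our main result is the following.

**Theorem 1.** *Let $\mathcal X$ be a locally compact Polish space, and let $\varphi$ be a bounded real function on $M_+^b(\mathcal X)$ with $\varphi(0)=1$. The following are equivalent.*

*(i) $\varphi$ is p.d., is of the first Baire class, has a separable feature space, and $\varphi(s\mu)\to1$ as $s\downarrow0$ for each $\mu$.*

*(ii) There is a Radon probability $\nu$ on $C_b^+(\mathcal X)^{\mathbb N}$ such that, for each $\mu$, the sequence $\mu[f_n]$ converges in $\nu$-probability to a finite limit and*

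$$\varphi(\mu)=\int\exp\Big(-\lim_n\mu[f_n]\Big)\,d\nu\big((f_n)_n\big).\tag{2}$$

*The joint laws of the limits are uniquely determined by $\varphi$, and $\nu$ can be chosen to be carried by a product of finite sets.*

Constant sequences give formula (1). The measure $\nu$ itself cannot be unique, since changing $f_1$ has no effect on (2).

We deduce Theorem 1 from a statement which allows unbounded functions and smaller domains, such as sets of probability measures.

**Theorem 2.** *Let $S\subset M_+^b(\mathcal X)$ be the union of an increasing sequence of compact convex sets $K_j$. Let $\varphi:S\to\mathbb R$ be bounded on each $K_j$, with $\varphi(\mu_0)=1$ for some $\mu_0\in S$. The following are equivalent.*

*(i) $\varphi$ is p.d., and (a) it is continuous on each line segment of $S$, (b) it is of the first Baire class, (c) its feature space is separable.*

*(ii) There is a Radon probability $\nu$ on $C_b(\mathcal X)^{\mathbb N}$ such that, for each $\mu\in S$, the sequence $F_n(\mu)=(\mu-\mu_0)[f_n]$ converges in $\nu$-probability to a finite limit $F(\mu)$ and*

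$$\varphi(\mu)=\int e^{-F(\mu)}d\nu=\lim_n\int e^{-F_n(\mu)}d\nu.\tag{3}$$

*The joint laws of the $F(\mu)$ are determined by $\varphi$ and $\mu_0$, and $\nu$ can be chosen to be carried by a product of finite sets. If $\mathcal X$ is compact, $S=M_+^b(\mathcal X)$, $\mu_0=0$ and $\varphi$ is bounded, the $f_n$ can moreover be chosen non-negative.*

We call this last situation the *positive case*. Each kernel covered by these theorems is a pointwise limit of finite rank semigroup kernels, whose features are exponentials of integrals of continuous functions.

*Proof that (ii) implies (i) in both theorems.* In Theorem 1, formula (3) holds with $\mu_0=0$ by bounded convergence, so we may argue from (3).

The map $F$ is affine. Hence $k(\mu,\mu')$ is the inner product of $e^{-F(\mu)/2}$ and $e^{-F(\mu')/2}$ in $L^2(\nu)$. This space is separable, because $\nu$ is carried by a $\sigma$-compact metrizable set. On the segment $[\mu,\mu']$ the integrand is dominated by $e^{-F(\mu)}+e^{-F(\mu')}$, which gives (a).

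The functions $u_n(\mu)=\int\min(e^{-F_n(\mu)},n)\,d\nu$ are continuous. Fatou's lemma gives $\liminf u_n\ge\varphi$, and (3) gives $\limsup u_n\le\varphi$. This proves (b). $\square$

*Proof of the rest of Theorem 1, given Theorem 2.* Assume (i). By [3, Theorem 4.2.8], $\varphi$ is an average of bounded semicharacters, that is, of bounded real functions with $\chi(0)=1$ and $\chi(\mu+\mu')=\chi(\mu)\chi(\mu')$. These satisfy $\chi(\mu)=\chi(\mu/2)^2\in[0,1]$, so

$$0\le\varphi(\mu)-\varphi(\mu+\mu')\le1-\varphi(\mu').\tag{4}$$

Put $w(s)=\sup\{1-\varphi(\mu):|\mu|\le s\}$. Then $w(s)\to0$ as $s\downarrow0$. Otherwise there would be $\varepsilon>0$ and measures with $|\mu_j|\le4^{-j}$ and $\varphi(\mu_j)\le1-\varepsilon$. By (4), $\mu=\sum_j2^j\mu_j$ would satisfy $\varphi(2^{-j}\mu)\le1-\varepsilon$ for all $j$, contrary to (i). Comparing two measures with their infimum in (4), we see that $\varphi$ is continuous in total variation. In particular (a) holds.

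If $\mathcal X$ is compact, we apply Theorem 2 with $K_j=\{|\mu|\le j\}$. Otherwise let $\overline{\mathcal X}$ be the one-point compactification, and set $\bar\varphi(\mu)=\varphi(\mu|_{\mathcal X})$ on $M_+^b(\overline{\mathcal X})$. This function is bounded and p.d., and satisfies (a) and (c).

To check (b), take compactly supported continuous functions $0\le g_j\uparrow1$ on $\mathcal X$. The functions $\varphi_j(\mu)=\varphi(g_j\mu)$ are of the first class, as $\mu\mapsto g_j\mu$ is continuous. So are the lower semicontinuous functions $r_j(\mu)=\mu(\mathcal X)-\mu[g_j]$, which tend pointwise to $0$. By (4), $|\bar\varphi-\varphi_j|\le w(r_j)$.

Restrict all these functions to a nonempty closed set, and take a common continuity point $\mu$ of the $\varphi_j$ and $r_j$. Given $s>0$, some $r_j$ is smaller than $s$ near $\mu$, so the oscillation of $\bar\varphi$ at $\mu$ is at most $2w(s)$. Thus $\mu$ is a continuity point of the restriction of $\bar\varphi$, and (b) follows.

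We now apply Theorem 2 to $\bar\varphi$ and restrict the $f_n$ to $\mathcal X$. Uniqueness, in both theorems, is part of Lemma 1 below. $\square$

## 4 Construction of the representing measure

In this section we assume (i) of Theorem 2. We may suppose that $\mu_0\in K_1$, and in the positive case that $K_j=\{|\mu|\le j\}$. The space $L^0$ carries the topology of convergence in probability.

### The exponent

The first lemma is a known consequence of the finite dimensional theory, compare [5, 6]. We include its proof.

**Lemma 1.** *There are a probability space $(\Omega,P)$ and an affine map $F:S\to L^0(P)$ such that $F(\mu_0)=0$ and $\varphi(\mu)=\mathbb E_Pe^{-F(\mu)}$. These properties determine the joint laws of the $F(\mu)$. In the positive case $F\ge0$.*

*Proof.* The minors of order one and two of $k$ show that $\varphi$ is non-negative and midpoint convex. By (a) it is convex. Given $\mu_1,\dots,\mu_d\in S$, define

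$$\psi(s)=\varphi\Big(\mu_0+\sum_is_i(\mu_i-\mu_0)\Big),\qquad s\in\Delta=\Big\{s\in\mathbb R_+^d:\sum_is_i\le1\Big\}.$$

This function is convex, hence continuous in the interior of $\Delta$.

The Widder–Devinatz theorem [4] states that a continuous function $\psi$ on an open box, for which $\psi(\frac{s+s'}2)$ is a p.d. kernel, equals $\int e^{-s\cdot y}d\sigma(y)$ for a positive measure $\sigma$ on $\mathbb R^d$. A Laplace transform which is finite on a nonempty open set determines its measure by its values there. Overlapping boxes therefore give the same $\sigma$, and one measure represents $\psi$ on the whole interior of $\Delta$.

Approach a boundary point $s$ along a segment from an interior point $s^*$. By (a) and Fatou's lemma, $e^{-s\cdot y}$ is $\sigma$-integrable. Domination by $e^{-s\cdot y}+e^{-s^*\cdot y}$ then extends the formula to $s$. Taking $s=0$ shows that $\sigma$ is a probability.

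By uniqueness these probabilities are consistent. Kolmogorov's theorem gives real random variables $F(\mu)$ with $\mathbb E\exp(-\sum_i s_iF(\mu_i))=\psi(s)$ on $\Delta$. Any $F$ as in the statement satisfies this identity, which proves uniqueness in law.

Let $\mu=s\mu_1+(1-s)\mu_2$, $Y=F(\mu)$ and $Y'=sF(\mu_1)+(1-s)F(\mu_2)$. The variables $e^{-Y}$, $e^{-Y'}$ and $e^{-(Y+Y')/2}$ all have mean $\varphi(\mu)$. Hence $\mathbb E(e^{-Y/2}-e^{-Y'/2})^2=0$, and $F$ is affine. The same computation with $Y=F(\mu_0)$ and $Y'=0$ gives $F(\mu_0)=0$. In the positive case $\mathbb E e^{-nF(\mu)}=\varphi(n\mu)$ is bounded in $n$, so $F(\mu)\ge0$. $\square$

The map $\Phi(\mu)=e^{-F(\mu)/2}\in L^2(P)$ is a feature map for $k$, so its range is separable by (c). Convergence of $\Phi(\mu_n)$ to $\Phi(\mu)$ in $L^2$ implies convergence of $F(\mu_n)$ to $F(\mu)$ in $L^0$. Thus $F(S)$ is separable, and all the $F(\mu)$ have versions measurable for one countably generated $\sigma$-field. We may therefore take $\Omega=\{0,1\}^{\mathbb N}$, with $P$ a Borel probability.

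Until the end of Proposition 2, we fix one of the sets $K=K_j$.

**Lemma 2.** *The map $F:K\to L^0$ is Borel. If $\beta$ is a continuous map from a compact metric space into $K$, then $F\circ\beta$ has a dense set of continuity points. Moreover there are a probability $Q$ equivalent to $P$ and a constant $C$ such that*

$$\mathbb E_Q|F(\mu)|\le C,\qquad\mathbb E_Qe^{-F(\mu)}\le C\qquad(\mu\in K).\tag{5}$$

*Proof.* Choose $\mu_i\in K$, $i\geq 1$, with the $\Phi(\mu_i)$ dense in $\Phi(K)$. The functions

$$d_i(\mu)=\|\Phi(\mu)-\Phi(\mu_i)\|^2=\varphi(\mu)+\varphi(\mu_i)-2\varphi\big(\tfrac{\mu+\mu_i}2\big)$$

are of the first class. Hence $\Phi$ and $F$ are Borel. At a common continuity point of the $d_i\circ\beta$, the map $\Phi\circ\beta$ is continuous by the triangle inequality, and so is $F\circ\beta$.

In particular $F|_K$ has a continuity point $\mu^*$. As $s\downarrow0$, the measure $(1-s)\mu^*+s\mu$ tends to $\mu^*$ uniformly in $\mu\in K$. For each $\varepsilon>0$ there is therefore $s>0$ with

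$$P\big(s|F(\mu)-F(\mu^*)|>1\big)\le\varepsilon\qquad(\mu\in K).$$

So $F(K)$ is bounded in probability. For any convex combination of points $\mu'_i\in K$,

$$\sum_ic_i|F(\mu'_i)|\le F\Big(\sum_ic_i\mu'_i\Big)+2\sum_ic_ie^{-F(\mu'_i)},$$

and the last term has mean at most $2\sup_K\varphi$. The convex hull of $\{|F(\mu)|:\mu\in K\}$ is thus bounded in probability.

By [11, Lemma 2.3], a convex set of non-negative random variables which is bounded in probability is bounded in $L^1(Q)$ for some $Q$ equivalent to $P$. Truncating $dQ/dP$ and normalizing, we may take this density bounded. Both bounds in (5) follow. $\square$

### The defect in Choquet's formula is singular

Let $\theta$ be a Borel probability on $K$. It is the image, under a Borel map $\gamma:T\to K$, of the uniform probability $m$ on $T=\{0,1\}^{\mathbb N}$. For a Borel set $D\subset T$ with $m(D)>0$, put

$$b(D)=\frac1{m(D)}\int_D\gamma\,dm\in K,\qquad V(D)=m(D)\,F(b(D)),$$

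and put $V(D)=0$ if $m(D)=0$. As $F$ is affine, $V$ is finitely additive. By (5), $\|V(D)\|_{L^1(Q)}\le Cm(D)$, so $V$ is countably additive in $L^1(Q)$.

Choquet's formula would say that $V(D)=\int_DF\circ\gamma\,dm$. To measure its failure we encode $V$ by a measure on $T\times\Omega$, in the spirit of Kalton's representation of operators on $L^1$ [12]. Write $\Pi=m\otimes Q$.

**Lemma 3.** *There is a finite signed Borel measure $\Lambda$ on $T\times\Omega$ such that*

$$\Lambda(D\times B)=\int_BV(D)\,dQ\tag{6}$$

*for all Borel sets $D$ and $B$. In its Lebesgue decomposition $\Lambda=a\Pi+\Lambda_s$, the singular part $\Lambda_s$ is non-negative, and $a(t,\cdot)=F(\gamma(t))$ for $m$-almost every $t$.*

We shall use twice the martingale differentiation theorem [13, Section 4.3], in the following form.

**(M)** Let $\mathcal F_n$ be increasing $\sigma$-fields which generate the Borel sets of $T\times\Omega$. Let $\Gamma=g\Pi+\Gamma_s$, with $g\in L^1(\Pi)$ and $\Gamma_s$ finite, non-negative and singular to $\Pi$. If $\Gamma$ has a density $G_n$ with respect to $\Pi$ on each $\mathcal F_n$, then $G_n\ge\mathbb E_\Pi[g\mid\mathcal F_n]$ and $G_n\to g$ almost everywhere.

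*Proof of Lemma 3. Existence.* Let $D_n(t)$ be the cylinder of length $n$ containing $t$, and set $A_n(t,\omega)=F(b(D_n(t)))(\omega)$. For a clopen set $E\subset T\times\Omega$, additivity of $V$ shows that $\int_EA_n\,d\Pi$ is constant for large $n$. Call this value $\Lambda(E)$.

This defines an additive set function on the clopen sets, of variation at most $C$. By compactness it extends to a signed Borel measure. Identity (6) holds for clopen $D$ and $B$. It extends to Borel sets one variable at a time, since both sides are countably additive in each variable.

*Sign of the singular part.* We have $\min(y,0)^2\le2e^{-y}$ for real $y$. By (5) and the Cauchy–Schwarz inequality,

$$\Lambda(E)\ge-\sqrt{2C\,\Pi(E)}$$

for clopen $E$. Approximation in the measure $|\Lambda|+\Pi$ gives the same bound for Borel $E$. Applying it to $\Pi$-null sets yields $\Lambda_s\ge0$.

*Identification of the density.* Write $a_t=a(t,\cdot)$. The maps $t\mapsto a_t$ and $t\mapsto F(\gamma(t))$ are $m$-measurable into the separable space $L^1(Q)$. For the first this follows from Fubini's theorem. For the second it follows from Lemma 2, since closed balls of $L^1(Q)$ are closed in $L^0$.

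By Lusin's theorem there is a compact set $T'\subset T$, of measure as close to $1$ as we wish, on which these two maps and $\gamma$ are continuous. Removing a null set, we may assume that $T'$ is the support of $m|_{T'}$. Put $D_n'(t)=D_n(t)\cap T'$.

Apply (M) to the restriction of $\Lambda$ to $T'\times\Omega$, with $\mathcal F_n$ generated by $\omega$ and the first $n$ coordinates of $t$. By (6) the densities are $V(D'_n(t))/m(D_n(t))$. Also $m(D_n'(t))/m(D_n(t))\to1$ for almost every $t\in T'$. Consequently

$$F\big(b(D_n'(t))\big)\longrightarrow a_t\quad Q\text{-a.s.}\tag{7}$$

for almost every $t\in T'$, hence for all $t$ in a dense subset $T''$ of $T'$.

On the compact metrizable space $Z$ of probabilities on $T'$, define

$$\beta(\rho)=\int\gamma\,d\rho,\qquad U(\rho)=\int F(\gamma(t))\,d\rho(t),\qquad U'(\rho)=\int a_t\,d\rho(t).$$

The map $\beta:Z\to K$ is continuous. The Bochner integrals $U$ and $U'$ are norm continuous from $Z$ to $L^1(Q)$, because their integrands are continuous on a compact space.

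Let $\rho$ be a continuity point of $F\circ\beta$. We compute $F(\beta(\rho))$ in two ways. Choose probabilities $\rho_l=\sum_ic_{li}\delta_{t_{li}}$, finitely supported in $T''$, which tend to $\rho$. Affinity gives $F(\beta(\rho_l))=U(\rho_l)$, and therefore

$$F(\beta(\rho))=U(\rho).$$

Next, spread each atom by setting $\rho_{l,n}=\sum_ic_{li}\,m(\,\cdot\mid D_n'(t_{li}))$. As $n\to\infty$ we have $\rho_{l,n}\to\rho_l$, while affinity and (7) give $F(\beta(\rho_{l,n}))\to U'(\rho_l)$ in $L^0$. For $n_l$ growing fast enough, $\rho_{l,n_l}\to\rho$ and $F(\beta(\rho_{l,n_l}))\to U'(\rho)$. Therefore

$$F(\beta(\rho))=U'(\rho).$$

By Lemma 2 such $\rho$ are dense in $Z$, so the continuous maps $U$ and $U'$ coincide. At Dirac measures this says that $a_t=F(\gamma(t))$ for all $t\in T'$. Letting $m(T')\to1$ ends the proof. $\square$

### Approximation in mean

We have differentiated $\Lambda$ in the variable $t$. We will now differentiate it in $\omega$, which reduces the problem to real-valued affine functions. The next lemma handles these, with no measurability assumption.

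**Lemma 4.** *Let $L:K\to\mathbb R$ be bounded and affine, with $L(\mu_0)=0$. Let $g\in L^1(m)$ satisfy $\int_Dg\,dm=m(D)L(b(D))$ whenever $m(D)>0$. Then $g$ is the limit in $L^1(m)$ of a uniformly bounded sequence of functions $t\mapsto(\gamma(t)-\mu_0)[f]$ with $f\in C_b(\mathcal X)$. In the positive case, if $L\ge0$, one can take $f\ge0$.*

*Proof.* Let $H$ be the convex hull of $(K-\mu_0)\cup(\mu_0-K)$, a weakly compact set of signed measures. There is a linear form $\ell$ on its span with $\ell(\mu-\mu_0)=L(\mu)$ for $\mu\in K$. Fix $c>0$ such that $|\ell|\le c$ on $H$.

For $h\in L^\infty(m)$, the signed measure $\sigma_h=\int h\,(\gamma-\mu_0)\,dm$ lies in $\|h\|_{L^1}H$. The identity $\ell(\sigma_h)=\int hg\,dm$ holds for indicators, hence for all $h$ by uniform approximation.

Let $\mathcal V$ be the convex set of $f\in C_b(\mathcal X)$ such that $|\sigma[f]|\le c$ for all $\sigma\in H$. If $s>\sup_{f\in\mathcal V}\sigma_h[f]$, the bipolar theorem gives $(c/s)\sigma_h\in H$, so $\ell(\sigma_h)\le s$. Thus

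$$\int hg\,dm\le\sup_{f\in\mathcal V}\int h(t)\,(\gamma(t)-\mu_0)[f]\,dm(t)\qquad(h\in L^\infty(m)).\tag{8}$$

The Hahn–Banach theorem in $L^1(m)$ gives the conclusion.

In the positive case, with $K=\{|\mu|\le j\}$, take instead $\mathcal V=\{f:0\le f\le c/j\}$. Then (8) follows from $\ell(\sigma_h)\le\ell(\sigma_h^+)\le(c/j)|\sigma_h^+|=\sup_{f\in\mathcal V}\sigma_h[f]$. $\square$

Let $\mathcal C$ be the convex cone of finite sums $\mu\mapsto\sum_ic_ie^{-(\mu-\mu_0)[f_i]}$, where $c_i\ge0$ and $f_i\in C_b(\mathcal X)$. In the positive case we also require $f_i\ge0$.

**Proposition 2.** *For every Borel probability $\theta$ on $K$, the function $\varphi$ lies in the closure of $\mathcal C$ in $L^1(\theta)$.*

*Proof.* Let $\mathcal D$ be the closure of $\{\psi\circ\gamma:\psi\in\mathcal C\}$ in $L^1(m)$. We must show that $\varphi\circ\gamma\in\mathcal D$.

For a cylinder $B\subset\Omega$ with $Q(B)>0$, the function $L_B(\mu)=\mathbb E_Q[F(\mu)\mid B]$ is affine and bounded on $K$, and vanishes at $\mu_0$. It is non-negative in the positive case. By (6), the measure $D\mapsto\Lambda(D\times B)/Q(B)$ has a density $g_B$ with respect to $m$, and Lemma 4 applies to $L_B$ and $g_B$. Hence $e^{-g_B}\in\mathcal D$.

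Let $\mathcal F_n$ now be generated by $t$ and the first $n$ coordinates of $\omega$. By (6), the density of $\Lambda$ on $\mathcal F_n$ is $G_n(t,\omega)=g_B(t)$, where $B$ is the cylinder of length $n$ containing $\omega$. By (M) and Jensen's inequality,

$$G_n\to a\quad\Pi\text{-a.e.},\qquad e^{-G_n}\le\mathbb E_\Pi[e^{-a}\mid\mathcal F_n].$$

Lemma 3 and (5) show that $e^{-a}$ is integrable. The $e^{-G_n}$ are therefore uniformly integrable, and converge to $e^{-a}$ in $L^1(\Pi)$.

It remains to return from $Q$ to $P$. Put $W_r=\min(dP/dQ,r)$. The function

$$t\mapsto\int e^{-G_n(t,\omega)}W_r(\omega)\,dQ(\omega)$$

is a finite non-negative combination of the $e^{-g_B}$, so it belongs to $\mathcal D$. So does its limit in $L^1(m)$, which by Lemma 3 is $t\mapsto\mathbb E_Q[W_re^{-F(\gamma(t))}]$. As $r\to\infty$, this increases to the bounded function $\varphi\circ\gamma$. $\square$

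### From approximation to representation

*Proof that (i) implies (ii) in Theorem 2.* We first find a sequence in $\mathcal C$ which converges to $\varphi$ at every point. This is the separation argument used for Mokobodzki's theorem, see [14] and [9, Lemma 3.4].

By (b), there are continuous functions $u_n\to\varphi$ on $S$. Let $u_{n,j}$ be the truncation of $u_n$ to the interval $[0,\sup_{K_j}\varphi]$, and let $\mathcal U_j$ be the convex hull of $\{u_{n,j}:n\ge j\}$.

The uniform distance on $K_j$ between $\mathcal C$ and $\mathcal U_j$ is zero. If not, there would be a nonzero signed measure $\eta$ on $K_j$ with $\int(\psi-v)\,d\eta\ge1$ for all $\psi\in\mathcal C$ and $v\in\mathcal U_j$. This is impossible, because $\varphi$ lies in the $L^1(|\eta|)$-closure of both sets, by Proposition 2 and by bounded convergence.

Choose $\psi_j\in\mathcal C$ within $1/j$ of $\mathcal U_j$ on $K_j$. For $\mu\in K_j$,

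$$|\psi_j(\mu)-\varphi(\mu)|\le\frac1j+\sup_{n\ge j}|u_n(\mu)-\varphi(\mu)|.$$

So $\psi_j\to\varphi$ on $S$. Since $\psi_j(\mu_0)\to1$, we may drop finitely many terms and normalize so that $\psi_j(\mu_0)=1$. Then $\psi_n(\mu)=\mathbb Ee^{-F_n(\mu)}$, where $F_n(\mu)=(\mu-\mu_0)[f_n]$ and $f_n$ is a random element of a finite subset of $C_b(\mathcal X)$, or of $C_b^+(\mathcal X)$ in the positive case.

Next we show that the joint laws of $F_n$ converge to those of $F$. Given $\mu_1,\dots,\mu_d$, let $\sigma_n$ and $\sigma$ be the laws of $(F_n(\mu_i))_i$ and $(F(\mu_i))_i$. The Laplace transform of $\sigma_n$ converges to that of $\sigma$ on the simplex $\Delta$. Multiply these laws by $e^{-s^*\cdot y}$, with $s^*$ interior to $\Delta$, and normalize. The resulting moment generating functions converge near the origin, so the tilted laws converge weakly. Hence $\sigma_n\to\sigma$ vaguely, and weakly since all are probabilities.

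Finally we couple the $f_n$. Choose a sequence $(\mu_i)_{i\ge1}$ in $S$ with the $F(\mu_i)$ dense in $F(S)$. The variables $Y_n=(F_n(\mu_i))_i$ converge in law in $\mathbb R^{\mathbb N}$. By Skorokhod's theorem they can be realized on one space so as to converge a.s. Given the sequence $(Y_n)$, draw each $f_n$ from its conditional law given $Y_n$. Let $\nu$ be the law of $(f_n)_n$. It is carried by a product of finite sets, hence is Radon, and $F_n(\mu_i)$ converges $\nu$-a.s. for every $i$.

Write $\mathrm d(Y,Y')=\mathbb E\min(|Y-Y'|,1)$. For any $\mu\in S$, convergence of the joint laws gives $\mathrm d(F_n(\mu),F_n(\mu_i))\to\mathrm d(F(\mu),F(\mu_i))$. By the triangle inequality,

$$\limsup_{n,n'\to\infty}\mathrm d\big(F_n(\mu),F_{n'}(\mu)\big)\le2\inf_i\mathrm d\big(F(\mu),F(\mu_i)\big)=0 .$$

Thus $F_n(\mu)$ converges in $\nu$-probability. The limits have the joint laws of $F$, which gives the first equality in (3). The second is the convergence $\psi_n\to\varphi$. $\square$

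## 5 Lower semicontinuous kernels and the entropy kernel

Conditions (a), (b) and (c) all follow from one hypothesis, which is usually easier to check.

**Corollary 1.** *If $\mathcal X$ is locally compact, every bounded lower semicontinuous (l.s.c.) p.d. function on $M_+^b(\mathcal X)$ with $\varphi(0)=1$ has the representation (2).*

*For any Polish $\mathcal X$, let $K_j'$ be an increasing sequence of compact convex sets of measures, and let $\varphi:\bigcup_jK_j'\to[0,\infty]$ be l.s.c. on each $K_j'$. Suppose that $S=\{\varphi<\infty\}$ is convex, that $\varphi$ is p.d. on $S$, and that $\varphi(\mu_0)=1$. Then $\varphi$ has the representation (3) on $S$.*

*Proof.* Consider a real l.s.c. p.d. function $\varphi$ on a convex set of measures. It is midpoint convex and l.s.c., hence convex. A finite convex function on a segment is upper semicontinuous, which gives (a). Preimages of open sets are $F_\sigma$, which gives (b). If $\mu_n\to\mu$ and $\varphi(\mu_n)\to\varphi(\mu)$, then

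$$\limsup_n\|k(\mu_n,\cdot)-k(\mu,\cdot)\|^2=2\varphi(\mu)-2\liminf_n\varphi\big(\tfrac{\mu_n+\mu}2\big)\le0 .$$

The features thus form a continuous image of the graph of $\varphi$, which is separable. This gives (c), and the first assertion follows from Theorem 1.

For the second, the sets $K_j=K_j'\cap\{\varphi\le j\}$ are compact and stable under midpoints, hence convex, and they increase to $S$. On each of them $\varphi$ is bounded and satisfies (a), (b) and (c). These properties pass to $S$: each segment lies in some $K_j$, and countable unions preserve $F_\sigma$ sets and separability. Theorem 2 applies. $\square$

As an example, take $\mathcal X=\mathbb R^d$ and let $K_j'$ be the set of probabilities with $\int\|x\|^2d\mu\le j$. If $q$ is the probability with density $e^{-\|x\|}/z$, the differential entropy is

$$h(\mu)=\ln z+\int\|x\|\,d\mu-\mathrm{KL}(\mu\,\|\,q)\in[-\infty,\infty).$$

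The first moment is continuous on $K_j'$, and the Kullback–Leibler divergence is convex and l.s.c. For $t>0$, the function $e^{-th}$ is therefore l.s.c. on $K_j'$, and finite on a convex set $S$. It is p.d. there by [1, Proposition 1].

We apply Corollary 1 to $e^{-t(h-h(\mu_0))}$ and absorb the constants into $f_n$. This yields

$$e^{-th(\mu)}=\int\exp\Big(-\lim_n\mu[f_n]\Big)\,d\nu$$

with a single $\nu$ for all probabilities of finite entropy and finite second moment.

This function is nowhere continuous on $S$. Indeed, mix $\mu$ with weight $\varepsilon$ of the uniform law on a centered ball of volume $e^{-1/\varepsilon^2}$. The mixture tends to $\mu$ as $\varepsilon\to0$, while its entropy is at most $(1-\varepsilon)h(\mu)-1/\varepsilon+\ln2$.

## 6 Counterexamples

The condition at the origin in Theorem 1 does not follow from the other two, as the indicator of $\{0\}$ shows. We now prove that if either of the other two is dropped, even iterated limits of mixtures may fail to reach $\varphi$.

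Let $\mathcal E$ be the smallest class which contains the functions (1), with $\nu$ a probability, and is closed under pointwise limits of sequences. It contains every function of the form (2). The first example adapts Choquet's affine function of the second class [7, Proposition 2.63].

**Proposition 3.** *On $M_+^b([0,1])$, the function $\varphi(\mu)=\exp(-\sum_x\mu(\{x\}))$ is bounded, p.d., continuous on segments and of the second Baire class, with a one-dimensional feature space. It does not belong to $\mathcal E$.*

*Proof.* The exponent is additive and positively homogeneous. The largest mass carried by $n$ points is upper semicontinuous in $\mu$, and increases to $\sum_x\mu(\{x\})$. This proves the first sentence.

By Jensen's inequality, every mixture (1) satisfies $\psi(\lambda)\le\int_0^1\psi(\delta_x)\,dx$. By bounded convergence so does every $\psi\in\mathcal E$. For $\varphi$, the two sides are $1$ and $e^{-1}$. $\square$

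The second example shows that separability is needed, and that "lower" cannot be replaced by "upper" in Corollary 1. It uses a Markov chain on a tree whose correlation exceeds a spectral bound, an obstruction familiar from the study of factors of i.i.d. processes [15].

**Proposition 4.** *For $\mathcal X=SO(3)$, there is a bounded, upper semicontinuous p.d. function on $M_+^b(\mathcal X)$, continuous on segments and equal to $1$ at $0$, which does not belong to $\mathcal E$.*

*Proof.* Let $R$ consist of the rotations of angle $\pm\arccos(-3/5)$ about the three coordinate axes. By [16], these are three free generators of a group together with their inverses, and averaging over $R$ has norm at most $\sqrt5/3$ on the functions of mean zero in $L^2(S^2)$. Every irreducible representation of $SO(3)$ occurs in $L^2(S^2)$. The same bound therefore holds on $\mathcal X$, for left translations and the Haar probability $dx$.

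For a function $\psi$ on measures, define

$$I_0=\iint\psi(\delta_x+\delta_y)\,dx\,dy,\quad I_1=\frac16\sum_{s\in R}\int\psi(\delta_x+\delta_{sx})\,dx,\quad I_2=\int\psi(2\delta_x)\,dx .$$

When $\psi(\mu)=e^{-\mu[f]}$, the spectral bound applied to $e^{-f}$ minus its mean gives

$$I_1-I_0\le\tfrac{\sqrt5}3\,(I_2-I_0).\tag{9}$$

This inequality is linear in $\psi$, so it holds throughout $\mathcal E$.

Join $x$ to $sx$ for each $s\in R$. Every component of this graph is a tree. Let $\operatorname{dist}$ be the graph distance, infinite between components, and fix $r\in(\sqrt5/3,1)$. Define random signs $\xi_x$, independently on different trees, by placing a symmetric sign at a root and multiplying along each edge by an independent sign of mean $r$. Put

$$\varphi(\mu)=\mathbb E\exp\Big(-|\mu|-\sum_x\mu(\{x\})\,\xi_x\Big).$$

The quantity $|\mu|+\sum_x\mu(\{x\})\xi_x$ is non-negative, additive and positively homogeneous. So $\varphi$ is bounded, p.d. and continuous on segments, with $\varphi(0)=1$.

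To prove upper semicontinuity, we claim that

$$\kappa_n(x_1,\dots,x_{2n}):=\mathbb E\,\xi_{x_1}\cdots\xi_{x_{2n}}=\max_{\text{pairings}}\ \prod_{\text{pairs }\{i,j\}}r^{\operatorname{dist}(x_i,x_j)} .$$

Both sides vanish if some tree contains an odd number of the points, counted with multiplicity. Otherwise the left side is $r^N$, where $N$ counts the edges which split the points of their tree into two odd groups. A pairing of minimal total length has edge-disjoint paths, since two paths sharing an edge can be paired again more cheaply. By parity it uses exactly those $N$ edges, which proves the claim.

The sets $\{\operatorname{dist}\le l\}$ are closed in $\mathcal X^2$, so $\kappa_n$ is upper semicontinuous. When all its arguments but one are fixed, $\kappa_n$ vanishes outside a countable set. Hence only the atoms of $\mu$ contribute to $\int\kappa_n\,d\mu^{\otimes2n}$. Odd moments of the signs vanish, so

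$$\varphi(\mu)=e^{-|\mu|}\Big(1+\sum_{n\ge1}\frac1{(2n)!}\int\kappa_n\,d\mu^{\otimes2n}\Big).$$

Each term is upper semicontinuous in $\mu$, and the series converges uniformly on sets of bounded mass. Thus $\varphi$ is upper semicontinuous.

Finally, with $\alpha=e^{-1}\cosh1$ and $\alpha'=e^{-1}\sinh1$, we have $\varphi(\delta_x+\delta_y)=\alpha^2+\alpha'^2r^{\operatorname{dist}(x,y)}$. Therefore $I_1-I_0=r\alpha'^2$ and $I_2-I_0=\alpha'^2$, which violates (9). $\square$

These examples do not address the local compactness of $\mathcal X$. Theorem 2 does not need it, but we do not know whether Theorem 1 holds on the whole cone over every Polish space.
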